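# Limits of Explicit Consumption Rules under Intertemporal Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Lévy markets, Bank and Riedel found that optimal consumption for Hindy–Huang–Kreps preferences is an explicit functional of past state prices. We ask how much such rules can lose in other complete markets. Assume exponential memory with rate $\beta$, zero initial satisfaction, constant relative risk aversion $R$, an infinite horizon, and a finite value. For constant interest rates we compute the exact worst-case efficiency of the Bank–Riedel plan, measured in wealth. It is at least $1-R$ if $R<1$, and zero if $R\ge1$. When interest rates are at least $-\beta$, replacing the running supremum in their formula by an integral guarantees efficiency $R^{1/(1-R)}$, or $1/e$ for logarithmic felicity. For $R\ge1$, Brownian examples show that no plan adapted to the state price can guarantee more. On a finite horizon, for general continuous memory weights and concave, sublinear felicities vanishing at zero, such plans secure the fraction $1-1/e$ of a clairvoyant's utility, and this constant is sharp over that class. We also confirm the conjecture of Bank and Riedel on the critical discount rate.

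*JEL subject classification.* D91

*Key words and phrases.* Hindy–Huang–Kreps preferences, singular control, value of information, prophet inequalities

# Introduction

A time-additive investor in a complete market needs very little information. By Cox and Huang (1989), his optimal rate of consumption is a function of time and of the current state price $\psi(t)$. The law of $\psi$ enters only through a Lagrange multiplier.

Under the preferences of Hindy, Huang, and Kreps (1992), felicity is derived from a weighted average of past consumption. A purchase has lasting effects, so its merit depends on future prices. Bank and Riedel (2001), henceforth BR, characterize the optimal plan by a backward equation involving the conditional law of the entire future. Yet when $\log\psi$ is a Lévy process and relative risk aversion is a constant $R$, their solution is as frugal as the classical one. Up to a deterministic factor, optimal satisfaction is

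$$A^K(t)=\Big(\frac1K\,\sup_{s\le t}\frac1{X(s)}\Big)^{1/R},\tag{1}$$

where $X$ is the state price times a deterministic exponential and $K$ is fixed by the budget.

Bank and El Karoui (2004) solved the backward equation in general, and Bank and Kauppila (2017) developed the convex duality. Explicit solutions have remained tied to Lévy or one-dimensional diffusion models; see Riedel and Su (2011), Ferrari (2015), Ferrari and Salminen (2016), and Li and Riedel (2024). To our knowledge, it has not been determined how much (1), or any other rule based on past state prices, can lose in a general market.

Say that a plan of price $w$ has *efficiency* $c$ if it is as good as the optimal plan for wealth $cw$. We work first with the homogeneous preferences of BR: felicity $e^{-\delta t}y^\alpha/\alpha$ with $\alpha=1-R$, memory rate $\beta$, and an infinite horizon. Initial satisfaction is zero and the value is assumed finite.

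Our first result concerns (1) itself. Over complete markets with constant interest rate $r$, its worst-case efficiency is

$$\alpha\max\Big\{1,\frac{r+\beta}{\delta+\alpha\beta}\Big\}\quad\text{if }R<1,\qquad\qquad 0\quad\text{if }R\ge1.$$

The estimate behind this formula also characterizes well-posedness for arbitrary prices. In particular, it proves the conjecture in Remark 4.17 of BR.

The failure for $R\ge1$ can be repaired. Consider

$$\hat A^K(t)=\Big(\frac1K\int_0^t\frac{ds}{X(s)}\Big)^{1/R}.\tag{2}$$

Whenever interest rates are at least $-\beta$, this plan has efficiency at least

$$c_R\triangleq R^{1/(1-R)},\qquad c_1\triangleq1/e.$$

A version of the rule works for felicities whose relative risk aversion is merely bounded below by $R$.

Our main lower bound says that, for $R\ge1$, nothing better is possible. There are Brownian markets with constant interest rate and bounded market price of risk in which *every* plan adapted to $\psi$ has efficiency at most $c_R+\varepsilon$. This holds even for plans designed with full knowledge of the model. For $R=2$, information that is worthless to a time-additive investor can thus be worth almost half of initial wealth, and never more than half.

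Finally, we allow a finite horizon with general memory weights and concave, sublinear felicities vanishing at zero. Plans adapted to $\psi$ then secure the fraction $1-1/e$ of the utility of an investor who knows the whole future. If the elasticity of felicity is at least $\alpha$, they match a clairvoyant who has the fraction $\alpha$ of the wealth. Both constants are sharp over these classes.

One case remains open. For exponential memory, $r\ge-\beta$, and $R<1$, we know the worst case of (1), but not the best constant over all plans adapted to $\psi$.

Several ideas come from elsewhere. For deterministic prices and $0<\alpha<1$, well-posedness is a weighted Hardy inequality, and expressions like (1) and (2) occur in its characterizations by Sinnamon and Stepanov (1996) and Sinnamon (2005). Our analysis of (2) uses the "be the leader" argument of online learning (Kalai and Vempala (2005)). The matching example is a relative of the ski rental bound of Karlin et al. (1994). Hobson and Neuberger (2017) show that information beyond the price filtration raises the value of American options.

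For general weights, we maximize an auxiliary potential greedily, in the spirit of Devanur and Jain (2012), Filmus and Ward (2014), and Huang and Kim (2015). The constant $1-1/e$ and the distribution showing its sharpness come from the procurement problem of Anari, Goel, and Nikzad (2014). Kesselheim et al. (2026) obtain the same constant for online matching with concave returns and correlated inputs. For a single stopping problem with dependent rewards, no universal ratio exists (Hill and Kertz (1992)).

Section 1 fixes the setting, Section 2 proves the guarantees, and Section 3 constructs the markets which show that they are sharp.

# 1 Formulation of the Problem

Fix a horizon $T\in(0,\infty]$ and a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. A *price process* is an adapted RCLL process $\psi>0$ with $\psi(0)=1$ whose paths are bounded away from zero on compact intervals. State-price densities of complete markets are examples. We say that $\psi$ *has interest rate* $r\in\mathbb R$ if $e^{rt}\psi(t)$ is a martingale.

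A *plan* is a nonnegative random measure $dC$ on the time axis which is finite on compact sets. Integrals include their finite endpoints. Given continuous weights $\vartheta\ge0$ and a felicity $u$, put

$$Y(C)(t)\triangleq\int_0^t\vartheta(t,s)\,dC(s),\qquad U(C)\triangleq\int_0^Tu(t,Y(C)(t))\,dt,\qquad\Psi(C)\triangleq\mathbb E\int_0^T\psi\,dC.$$

Expected utility is $V(C)\triangleq\mathbb EU(C)$. We set $V(C)=-\infty$ if the negative part of the integrand is not $\mathbb P\otimes dt$-integrable.

A *price-history plan* is one adapted to the usual augmentation of the filtration generated by $\psi$. We write

$$v^\circ(w)\le v(w)\le\bar v(w)$$

for the suprema of $V(C)$ subject to $\Psi(C)\le w$ over price-history plans, adapted plans, and all plans, respectively. The problem of BR has value $v$, and it is *well-posed* if $v<\infty$. The value $\bar v$ is that of a clairvoyant facing the same price functional.

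A *Brownian market* is one whose filtration is generated by two independent Brownian motions $W,B$, and where

$$d\psi=-\psi\,(r\,dt+\theta\,dW)$$

with $r$ constant and $\theta$ bounded and progressively measurable. It is complete when two stocks are traded, one driven by $W$ with market price of risk $\theta$, and one driven by $B$ without a risk premium. A price-history plan sees only $\psi$, not both stocks.

The following assumptions are imposed only where stated.

**Assumption 1** *Memory is exponential: $\vartheta(t,s)=\beta e^{-\beta(t-s)}$ with $\beta>0$.*

In this case we identify a plan with its nondecreasing *stock* $A(t)\triangleq e^{\beta t}Y(C)(t)$, where $A(0-)=0$. With $P(t)\triangleq e^{-\beta t}\psi(t)$, its price is given by

$$\beta\Psi(C)=\Pi(A)\triangleq\mathbb E\int_0^TP\,dA.$$

**Assumption 2** *Assumption 1 holds, $T=\infty$, and $u(t,y)=e^{-\delta t}f_\alpha(y)$. Here $\alpha<1$, $f_\alpha(y)=y^\alpha/\alpha$ for $\alpha\ne0$, $f_0=\log$, and $a\triangleq\delta+\alpha\beta>0$.*

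Under Assumption 2 we use the notation

$$R\triangleq1-\alpha,\quad p\triangleq1/R,\quad q\triangleq\alpha p=p-1,\quad\mu(dt)\triangleq ae^{-at}dt,\quad X(t)\triangleq e^{at}P(t).$$

Let $\|A\|_s\triangleq(\mathbb E\int A^s\,d\mu)^{1/s}$, with $\|A\|_0\triangleq\exp\mathbb E\int\log A\,d\mu$. Up to an additive constant, $V(C)=f_\alpha(\|A\|_\alpha)/a$. Plans are therefore ranked by the scale-invariant ratio

$$\Gamma(A)\triangleq\|A\|_\alpha/\Pi(A).$$

Let $\Gamma^\circ\le\Gamma^*\le\bar\Gamma$ be its suprema over the three classes of plans. In a well-posed problem, the efficiency of $A$ is $\Gamma(A)/\Gamma^*$.

For any process $z>0$, with $\log z$ integrable if $\alpha=0$, we have

$$\|A\|_\alpha\le\|zA\|_1\,\|1/z\|_q.\tag{3}$$

For $\alpha>0$ this is Hölder's inequality, since $1/\alpha=1+1/q$. For $\alpha<0$ it is Hölder's inequality in the form $\|z\|_{|q|}\le\|zA\|_1\|1/A\|_{|\alpha|}$. For $\alpha=0$ it is Jensen's inequality.

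# 2 Guarantees in General Markets

## 2.1 The Tracking Plan

The plan of BR, Section 4.2, tracks the level $(Ke^{\delta t}\psi(t))^{-1/R}$. Its stock is (1), that is, $A^K=(KI)^{-p}$ with $I(t)\triangleq\inf_{s\le t}X(s)$. Put

$$G\triangleq\|1/I\|_q\in[1,\infty],\qquad F(x)\triangleq\frac{x}{1+\int_1^xy^{-p}\,dy}\quad(x\ge1).$$

The denominator of $F$ is at least $x^{1-p}$ and is $o(x)$. Hence $F$ increases to infinity. For $\alpha<0$, $G$ is always finite.

**Theorem 2.1** *Let Assumption 2 hold and let $\psi$ be any price process.*

*(i) If $G=\infty$, then $\Gamma^\circ=\infty$. If $G<\infty$, then*

$$F(G)\le\Gamma(A^K)\le\bar\Gamma\le G,$$

*and the first inequality is an equality for continuous $\psi$.*

*(ii) If $0<\alpha<1$ and $G<\infty$, then $A^K$ has efficiency at least $\alpha$. If moreover $\psi$ has interest rate $r$, the efficiency is at least $\alpha\max\{1,(r+\beta)/a\}$.*

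PROOF: (i) Let $G<\infty$. For any stock $A$, Fubini's theorem gives

$$\int_0^\infty P\,dA=\int\Big(\int_0^tX\,dA\Big)\mu(dt)\ge\int IA\,d\mu.$$

Thus (3) yields $\bar\Gamma\le G$.

For the lower bounds, let $A=(I\vee\varepsilon)^{-p}$ and $G_\varepsilon=\|1/(I\vee\varepsilon)\|_q$, where $\varepsilon\in[0,1)$ is such that $G_\varepsilon<\infty$. Then $\|A\|_\alpha=G_\varepsilon^p$.

We claim that $X=I$ holds $dA$-a.e. It holds at every jump of $A$. If $X$ is continuous at $t$ and $X(t)>I(t)$, then $A$ is constant near $t$. The remaining exceptional times are countable and carry no mass.

Hence $X\,dA\le A^{-R}dA\le df_\alpha(A)$ on $(0,\infty)$, by concavity of $f_\alpha$. The initial gulp costs $1$, so

$$\Pi(A)\le1+\mathbb E\int\big(f_\alpha(A)-f_\alpha(1)\big)d\mu=1+\frac{G_\varepsilon^q-1}{\alpha}=\frac{G_\varepsilon^p}{F(G_\varepsilon)}.$$

For $\alpha=0$, the third expression is to be read as $1+\log G_\varepsilon$. We conclude that $\Gamma(A)\ge F(G_\varepsilon)$.

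If $G<\infty$, take $\varepsilon=0$; for continuous $\psi$ the estimate of $\Pi(A)$ is then an equality. If $G=\infty$, let $\varepsilon\downarrow0$.

(ii) Since $1+\int_1^\infty y^{-p}dy=1/\alpha$, we have $F(G)\ge\alpha G$. This gives the first claim.

Now suppose that $\psi$ has interest rate $r$ and $b\triangleq r+\beta>a$. Then $P$ is the optional projection of $t\mapsto b\int_t^\infty P(s)\,ds$. For adapted $A$ it follows that

$$\Pi(A)=b\,\mathbb E\int_0^\infty PA\,dt=\frac ba\|XA\|_1\ge\frac ba\|IA\|_1.$$

By (3), $\Gamma^*\le aG/b$. □

**Corollary 2.2** *Let Assumption 2 hold with $0\le\alpha<1$. The problem is well-posed if and only if $G<\infty$.*

*In particular, let $0<\alpha<1$ and $\psi(t)=\exp(-\theta L(t)-(r+\pi(-\theta))t)$, where $\theta$ is constant and $L$ is a Lévy process with finite Laplace exponent $\pi$. Then $v(w)=\infty$ for all $w>0$ whenever*

$$\delta\le\hat\delta\triangleq\alpha r+(1-\alpha)\pi(q\theta)+\alpha\pi(-\theta).$$

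PROOF: The first statement is Theorem 2.1 (i). In the Lévy case, $I\le X$ gives

$$G^q\ge\int_0^\infty ae^{-at}\,\mathbb EX(t)^{-q}\,dt=\int_0^\infty ae^{p(\hat\delta-\delta)t}\,dt=\infty.\qquad\square$$

Positive initial satisfaction only raises utility. The corollary therefore settles the case $\delta=\hat\delta$, which BR treat only for processes without upward jumps; see their Remarks 4.8 and 4.17.

## 2.2 A Plan Which Consumes at Rates

Under Assumption 1, write $f(t,x)\triangleq u(t,e^{-\beta t}x)$ for the felicity of the stock $x$.

**Assumption 3** *The functions $f$ and $\partial_xf>0$ are jointly continuous for $x>0$, and $\int_0^T|f(t,x)|\,dt<\infty$ for each $x>0$. For some $R>0$, the map $x\mapsto x^R\partial_xf(t,x)$ is nonincreasing for every $t$.*

The last condition says that relative risk aversion is at least $R$. Assumption 2 implies Assumption 3.

To motivate the rule, suppose that $P$ is a martingale and use it to change the measure. A unit of stock then costs the same whenever it is bought, while felicity accrues at the rate $f/P$. By time $t$, a constant stock $x$ would have earned

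$$H(t,x)\triangleq\int_0^t\frac{f(s,x)}{P(s)}\,ds.$$

We let the investor hold the stock which would have been best in hindsight. For $K>0$, set $\hat A^K(0)=0$ and define $\hat A^K(t)$ for $t>0$ by

$$\partial_xH(t,\hat A^K(t))=K.$$

The solution exists and is unique, since $\partial_xH(t,\cdot)$ decreases continuously and strictly from $\infty$ to $0$. Under Assumption 2 it is given by (2).

**Theorem 2.3** *Let Assumptions 1 and 3 hold, let $P$ be a supermartingale, and let the problem be well-posed. For every $K>0$, the stock $\hat A^K$ defines an absolutely continuous price-history plan $\hat C^K$. Its price $w=\Psi(\hat C^K)$ is finite, and*

$$V(\hat C^K)\ge v(c_Rw).$$

**Remark 2.4** *For a state-price density, $P$ is a supermartingale as soon as the short rate is at least $-\beta$. Under Assumption 2, the price of $\hat C^K$ is proportional to $K^{-p}$, so every $w>0$ occurs. For $\alpha=0$ one finds $d\hat C^K=w\delta e^{-\delta t}\psi(t)^{-1}dt$, the plan of a time-additive logarithmic investor.*

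The proof rests on a pathwise inequality.

**Lemma 2.5** *The process $\hat A=\hat A^K$ is increasing and absolutely continuous. For all $t$ and all $z>0$,*

$$\int_0^t\frac{f(s,\hat A(s))}{P(s)}\,ds-RK\hat A(t)\ \ge\ H(t,z)-\frac{RK}{c_R}\,z.\tag{4}$$

PROOF: The function $\partial_xH(t,x)$ increases in $t$ and vanishes as $t\downarrow0$. So $\hat A$ increases and $\hat A(0+)=0$. For $0<s<t$, Assumption 3 gives

$$K\Big(\frac{\hat A(t)}{\hat A(s)}\Big)^R\le\partial_xH(t,\hat A(s))=K+\int_s^t\frac{\partial_xf(s',\hat A(s))}{P(s')}\,ds'.$$

Hence $\hat A$ is locally Lipschitz away from $0$, and therefore absolutely continuous.

Let $S(t)\triangleq\max_x\{H(t,x)-Kx\}$; the maximum is attained at $\hat A(t)$. Comparing maximizers, we get

$$\int_s^t\frac{f(s',\hat A(s))}{P(s')}\,ds'\le S(t)-S(s)\le\int_s^t\frac{f(s',\hat A(t))}{P(s')}\,ds'.$$

For small $s$ and every $x>0$ we have $H(s,x)-Kx\le S(s)\le H(s,1)$, so $S(0+)=0$. Sum the displayed bounds over fine partitions of $[s,t]$, and then let $s\downarrow0$. The integrand in (4) is bounded above near $0$, so this shows that the integral in (4) equals $S(t)$.

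Now let $t>0$ and write $z=\zeta\hat A(t)$. By Assumption 3, $\partial_xH(t,y\hat A(t))$ is at most $Ky^{-R}$ for $y\ge1$ and at least $Ky^{-R}$ for $y\le1$. Therefore

$$H(t,z)-H(t,\hat A(t))\le K\hat A(t)\int_1^\zeta y^{-R}dy\le K\hat A(t)\Big(-1-R+\frac{R\zeta}{c_R}\Big).$$

The last step bounds a concave function by its tangent at $\zeta=c_R$, where it has value $-1$ and slope $R/c_R$. Since $S(t)=H(t,\hat A(t))-K\hat A(t)$, this is (4). □

**Proof of Theorem 2.3** We write $V(A)$ for the expected utility of a stock $A$.

1. *The value satisfies $v(w)=o(w)$.* For $\zeta\ge1$ let $h=\int_1^\zeta y^{-R}dy=o(\zeta)$. Assumption 3 and concavity give
$$f(t,\zeta x)-f(t,x)\le hx\,\partial_xf(t,x)\le2h\big(f(t,x)-f(t,x/2)\big).$$
If $\Pi(A)\le\zeta$, apply this with $x=1+A(t)/\zeta$ to obtain
$$V(A)\le(1+2h)\,v(2/\beta)+2h\int_0^T|f(t,1/2)|\,dt=o(\zeta).$$

2. *A localized comparison.* Let $A$ be an adapted stock of finite price with values in a compact subset of $(0,\infty)$. Put
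$$\Delta(t)\triangleq\int_0^t\frac{f(s,\hat A(s))-f(s,A(s))}{P(s)}\,ds-RK\hat A(t)+\frac{RK}{c_R}A(t),\qquad\Delta(0-)=0.$$
Since $A(s)\le A(t)$ for $s\le t$, inequality (4) with $z=A(t)$ shows that $\Delta\ge0$.

   Let $\tau_n=\inf\{t:P(t)\notin(1/n,n)\}\wedge n\wedge T$. On $[0,\tau_n]$, $\hat A$ is bounded by a constant. So the integrand in (4) is bounded above, while the integral is bounded below by (4) with $z=1$. Thus the total variation of $\Delta$ on $[0,\tau_n]$ is bounded by a constant.

   Moreover, $\sup_{t\le\tau_n}P(t)\le n+P(\tau_n)$ is integrable, so the martingale part of the stopped supermartingale lies in $H^1$. Integration by parts gives
$$\mathbb E\int_0^{\tau_n}P\,d\Delta=\mathbb E\big[P(\tau_n)\Delta(\tau_n)\big]-\mathbb E\int_{(0,\tau_n]}\Delta(t-)\,dP(t)\ge0.$$
With $\Pi_n\triangleq\mathbb E\int_0^{\tau_n}P\,d\hat A$, it follows that
$$\mathbb E\int_0^{\tau_n}f(t,\hat A)\,dt-RK\,\Pi_n\ \ge\ \mathbb E\int_0^{\tau_n}f(t,A)\,dt-\frac{RK}{c_R}\Pi(A).\tag{5}$$

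3. *The price is finite.* Take $A\equiv1$ in (5). The stock $1+\hat A(\cdot\wedge\tau_n)$ then shows that $v((1+\Pi_n)/\beta)\ge RK\,\Pi_n-\text{const}$. By Step 1, $(\Pi_n)$ is bounded, so $\Pi(\hat A)<\infty$. Since $V(1+\hat A)$ is finite, the positive part of $f(t,\hat A)$ is integrable.

4. *Conclusion.* We may now let $n\to\infty$ in (5):
$$V(\hat A)-RK\,\Pi(\hat A)\ge V(A)-\frac{RK}{c_R}\Pi(A).$$
This extends to any adapted $A$ of finite price with $V(A)>-\infty$. Indeed, apply it to $(A+\varepsilon)\wedge\varepsilon^{-1}$. For this stock $\Pi$ is at most $\Pi(A)+\varepsilon$, and utility is at least $V(A\wedge\varepsilon^{-1})\uparrow V(A)$. In particular, $\Pi(A)\le c_R\Pi(\hat A)$ implies $V(A)\le V(\hat A)$. □

## 2.3 General Memory Weights

**Theorem 2.6** *Let $T<\infty$ and let $\vartheta\ge0$ be continuous on $[0,T]^2$. Let $u:[0,T]\times\mathbb R_+\to\mathbb R_+$ be continuous, and nondecreasing and concave in $y$, with $u(t,0)=0$ and $u(t,y)/y\to0$ as $y\to\infty$. Then, for every price process and every $w>0$:*

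*(i) $v^\circ(w)\ge(1-1/e)\,\bar v(w)$.*

*(ii) If the right derivative satisfies $y\,\partial_y^+u\ge\alpha u$ for some $\alpha\in(0,1)$, then $v^\circ(w)\ge\bar v(\alpha w)$.*

An exogenous level of satisfaction $\eta$ is covered by passing to the felicity $u(t,\eta(t)+y)-u(t,\eta(t))$.

PROOF: Primes denote right derivatives in $y$. We suppress $t$ and put $0\cdot\infty=0$.

1. *An auxiliary felicity.* Let $(\rho,\kappa)=(1-1/e,1)$ in case (i) and $(\rho,\kappa)=(1,1/\alpha)$ in case (ii). We construct a continuous, nondecreasing, concave $\varphi$ with $0\le\varphi\le u$ and
$$u(y)-\varphi(y)\ge\rho\,u(z)-\kappa z\varphi'(y)\qquad(y,z\ge0).\tag{6}$$
In case (ii) take $\varphi=\alpha u$, and use $(1-\alpha)u(y)\ge u(y)-yu'(y)\ge u(z)-zu'(y)$.

   In case (i) take
$$\varphi(y)=\int_0^1e^{s-1}s\,u(y/s)\,ds,\qquad\text{so that}\qquad\varphi'(y)=\int_0^1e^{s-1}u'(y/s)\,ds.$$
The function $g(s)=s\,u(y/s)$ is concave and nondecreasing, with $g(0+)=0$ and $g(1)=u(y)$. For almost every $s$,
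$$\frac{dg}{ds}=u(y/s)-(y/s)\,u'(y/s)\ge u(z)-zu'(y/s).$$
Multiplying by $e^{s-1}$ and integrating by parts gives (6).

2. *The rule.* Put $\Phi(C)=\int_0^T\varphi(t,Y(C)(t))\,dt$. Fix $\lambda>0$ and the grid $t_j=jT/n$, $0\le j\le n$. If $C_{j-1}$ denotes the consumption before $t_j$, take at $t_j$ the smallest gulp $x$ maximizing
$$\Phi(C_{j-1}+x\delta_{t_j})-\lambda\psi(t_j)\,x.$$
A maximizer exists because $\varphi$ is sublinear. This defines a price-history plan $C^n$.

   Comparing each gulp with $x=0$ gives $\lambda\int\psi\,dC_j\le\Phi(C_j)\le U(C_j)$ at every stage. Later gulps only lower $\varphi'$, so the first-order condition at $t_j$ gives
$$\int_{t_j}^T\varphi'(t,Y(C^n)(t))\,\vartheta(t,t_j)\,dt\le\lambda\psi(t_j).$$
Let $C'$ be any plan carried by the grid. Integrating (6) with $y=Y(C^n)(t)$ and $z=Y(C')(t)$, we obtain
$$\Sigma_n\triangleq U(C^n)-\lambda\int\psi\,dC^n\ \ge\ \rho\,U(C')-\kappa\lambda\int\psi\,dC'.$$

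3. *Expectations.* Let $C'$ be any plan with $\Psi(C')\le w/\kappa$, and move its mass forward to the nearest grid point. As $n\to\infty$, utility and expenditure converge pathwise, by continuity of $\vartheta$ and right-continuity of $\psi$. Since $\Sigma_n\ge0$, Fatou's lemma yields
$$\liminf_n\mathbb E\Sigma_n\ge\rho V(C')-\lambda w.$$

   We may assume $v^\circ(w)<\infty$. Let $\lambda_0\ge0$ be a supergradient of the concave function $v^\circ$ at $w$, and take $\lambda>\lambda_0$. Every price-history plan of finite price satisfies $V-\lambda\Psi\le v^\circ(w)-\lambda_0w$.

   Apply this to $C^n$ stopped just before its expenditure would exceed $m$. The surplus of the stopped plan is nonnegative, and it equals $\Sigma_n$ if no stopping occurs. Letting $m\to\infty$ gives $\mathbb E\Sigma_n\le v^\circ(w)-\lambda_0w$. Finally, $\lambda\downarrow\lambda_0$ gives $v^\circ(w)\ge\rho V(C')$. □

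# 3 Sharpness of the Constants

**Theorem 3.1**

*(i) Let Assumption 2 hold with $R\ge1$, and let $r\ge-\beta$. For every $c>c_R$ there is a well-posed Brownian market with interest rate $r$ in which*

$$v^\circ(w)<v(cw)\quad\text{for all }w>0.$$

*(ii) Let Assumption 2 hold and let $r\in\mathbb R$, with $\delta>\alpha r$ if $\alpha>0$. Over the well-posed Brownian markets with interest rate $r$, the infimum of the efficiency of $A^K$ is $\alpha\max\{1,(r+\beta)/a\}$ if $\alpha>0$, and zero if $\alpha\le0$.*

*(iii) Neither $1-1/e$ nor $\alpha$ can be replaced by a larger constant in Theorem 2.6. This is so even for Brownian markets with zero interest rate, time-independent felicities, and weights of the form $\vartheta(t,s)=e^{-ks}$.*

We first reduce the construction to elementary price processes, and then prove the three parts in Section 3.2.

## 3.1 From Falling Prices to Brownian Markets

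Let $D>0$ be a nonincreasing RCLL step process with $D(0)=1$ and finitely many jumps on compact intervals. Put $\psi_D(t)=e^{-rt}D(t)$. A subscript $D$ refers to this price process on the path space of $D$.

Such a process is not a state-price density with interest rate $r$. However, a very volatile positive martingale falls with high probability, so it can imitate $D$ even when the path of $D$ is announced in advance.

**Lemma 3.2** *Let the preferences be as in Assumption 2 or Theorem 2.6. There are Brownian markets with interest rate $r$ and state prices $\psi_n\ge\psi_D$ such that*

$$v_n^\circ(w)\le v_D^\circ(w),\qquad\liminf_nv_n(w')\ge\bar v_D(w)\qquad(0<w<w').$$

*Under Assumption 2, therefore, $G_n\le G_D$, $\Gamma_n^\circ\le\Gamma_D^\circ$, and $\liminf_n\Gamma_n^*\ge\bar\Gamma_D$.*

PROOF: Realize the whole path of $D$ as a measurable function of $B(1/n)$. Let $Z_n=1$ on $[0,1/n]$, and afterwards let

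$$dZ_n=-nZ_n1_{\{Z_n>D\}}\,dW.$$

Between jumps of $D$, this is a geometric Brownian motion stopped on reaching $D$. Thus $Z_n\ge D$, and $\psi_n(t)=e^{-rt}Z_n(t)$ defines a Brownian market. The joint law of $(D,W)$ does not depend on $n$, so we may regard this pair as fixed.

Let $C$ be a price-history plan of finite price for $\psi_n$. The path of $Z_n$ up to time $t$ is a functional of $W$ and of the path of $D$ up to time $t$. Since $W$ is independent of $D$, the plan $\mathbb E[C\mid D]$ is a price-history plan for $\psi_D$. It costs no more than $C$ because $\psi_D\le\psi_n$, and it is at least as good by Jensen's inequality. This proves the first claim.

Next fix $s\in[0,T)$ and condition on $D$. For large $n$, $D$ is constant on $[s,s+2/n]$. If then $Z_n(s+2/n)>D(s)$, we must have

$$D(s)<Z_n(s+1/n)\exp\big(-n[W(s+2/n)-W(s+1/n)]-n/2\big).$$

The square root of the right side has conditional expectation at most $e^{-n/8}$. Hence

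$$\mathbb P\big[Z_n(s+2/n)=D(s)\mid D\big]\to1.\tag{7}$$

Now let $C$ be a $\sigma(D)$-measurable plan with $\psi_D$-price at most $w$. Define $C_n$ as follows. Take a gulp of size $w'-w$ at time $0$, and spend the amount $\psi_D(s)\,dC(s)$ at time $s+2/n$, if this is before $T$. The plan $C_n$ is adapted and has $\psi_n$-price at most $w'$.

Given $D$, the ratios $\psi_D(s)/\psi_n(s+2/n)$ are locally bounded in $s$, uniformly in $n$. By (7), they tend to $1$ in probability. Consequently $Y(C_n)\to Y(C+(w'-w)\delta_0)$ locally in $\mathbb P\otimes dt$-measure. The initial gulp provides an integrable lower bound for felicity, so Fatou's lemma gives $\liminf_nV(C_n)\ge V(C)$. □

## 3.2 Three Examples

In the first two examples Assumption 2 holds and $b=r+\beta$, so that $P(t)=e^{-bt}D(t)$.

### 3.2.1 Pauses of Unknown Length

Here prices crash after quiet periods whose lengths range over many scales. An informed investor stocks up at the start of each period. The price history reveals only how long the period has lasted so far.

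**Proof of Theorem 3.1 (i)** Fix $\Lambda,\tau>0$ and $\gamma\in(0,1)$. Let $\Xi_0,\Xi_1,\dots$ be independent copies of a variable $\Xi\in[1,e^\Lambda]$ with

$$\mathbb P[\Xi>x]=x^{-p}\quad(1\le x<e^\Lambda),\qquad\text{so that}\quad\mathbb E\Xi^p=1+p\Lambda.$$

Put $\ell_i=\tau(\Xi_i-1)$, $S_0=0$, and $S_{i+1}=S_i+\ell_i$. Let $N(t)=\#\{i\ge1:S_i\le t\}$ and $D=\gamma^N$.

We have $G_D<\infty$; for $R=1$ this holds because $\mathbb EN(t)=O(1+t)$. The markets of Lemma 3.2 are therefore well-posed, and it suffices to arrange $\Gamma_D^\circ/\bar\Gamma_D<c$.

In its own filtration, the compensator of $N$ dominates $h(t)\,dt$, where

$$h(t)=\frac p{\tau+t-S_i}\qquad(S_i<t\le S_{i+1}).$$

Since $b\ge0$, $P$ is nonincreasing. Every price-history stock thus satisfies

$$\Pi(A)\ge\mathbb E\int A(t-)\,(-dP(t))\ge(1-\gamma)\,\mathbb E\int A(t-)P(t-)\,dN(t)\ge(1-\gamma)\,\mathbb E\int APh\,dt.$$

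With $z(t)=e^{at}P(t)h(t)/a$, inequality (3) gives

$$\Gamma_D^\circ\le(1-\gamma)^{-1}\|1/z\|_q.\tag{8}$$

*The case $R>1$.* Here $q<0$, so keeping only the first pause enlarges the right side of (8). As $\tau\downarrow0$,

$$\mathbb E\int_0^{\ell_0}z^{-q}d\mu=(1+o(1))\,a^p\int_0^{\tau(e^\Lambda-1)}\Big(\frac{\tau+t}p\Big)^q\Big(\frac\tau{\tau+t}\Big)^pdt=(1+o(1))\,(a\tau)^pp^{-q}\Lambda.$$

This quantity does not depend on $\gamma$.

Let the clairvoyant buy the stock $(\tau\Xi_0)^p$ at time $0$ and add $\gamma^{-1/2}$ at time $\ell_0$. Using $\ell_0\le\tau\Xi_0$, we get

$$\Pi(A)\le\tau^p(1+p\Lambda)+\gamma^{1/2},\qquad\mathbb E\int A^\alpha d\mu\le a\tau^p(1+p\Lambda)+\gamma^{|\alpha|/2}.$$

Hence $\liminf_{\gamma\downarrow0}\bar\Gamma_D\ge[(a\tau)^p(1+p\Lambda)]^{1/q}$. Letting first $\gamma\downarrow0$ and then $\tau\downarrow0$, we obtain

$$\limsup\frac{\Gamma_D^\circ}{\bar\Gamma_D}\le\Big(\frac{p^{-q}\Lambda}{1+p\Lambda}\Big)^{1/q}.$$

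As $\Lambda\to\infty$, the right side tends to $p^{-p/q}=c_R$.

*The case $R=1$.* Now every pause matters. Let the clairvoyant add $a\tau\Xi_ie^{-aS_i}/P(S_i)$ to his stock at each time $S_i$. As $\tau\downarrow0$,

$$\Pi(A)=\frac{a\tau\,\mathbb E\Xi}{1-\mathbb Ee^{-a\ell_0}}\to\frac{1+\Lambda}\Lambda.$$

For $S_i<t<S_{i+1}$ we have

$$\log\frac1{z(t)A(t)}\le|b-a|\,\tau e^\Lambda+\log\frac{\tau+t-S_i}{\tau\Xi_i}.$$

By the renewal property, the $\mathbb P\otimes\mu$-integral of the last term is

$$\frac{\mathbb E\int_0^{\ell_0}ae^{-as}\log\frac{\tau+s}{\tau\Xi_0}\,ds}{1-\mathbb Ee^{-a\ell_0}}\ \longrightarrow\ \frac{\mathbb E\int_1^\Xi\log(x/\Xi)\,dx}{\Lambda}=-1+\frac{\mathbb E\log\Xi}\Lambda\le-1+\frac1\Lambda.$$

Together with (8), this gives

$$\limsup_{\tau\downarrow0}\frac{\Gamma_D^\circ}{\bar\Gamma_D}\le\frac{1+1/\Lambda}{1-\gamma}\,e^{-1+1/\Lambda}.$$

The bound tends to $1/e$ as $\gamma\downarrow0$ and $\Lambda\to\infty$. □

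### 3.2.2 A Single Crash

The tracking plan buys all the way down a crash, although it could wait for the bottom.

**Proof of Theorem 3.1 (ii)** Let $D=1$ before a deterministic time $t_0$, and $D=\gamma$ from then on. The prices $\psi_n$ of Lemma 3.2 are continuous, so in these markets $\Gamma(A^K)=F(G_n)\le F(G_D)$. The infimum in question is therefore at most $F(G_D)/\bar\Gamma_D$.

Let $\alpha>0$ and $t_0=1$. The condition $\delta>\alpha r$ is equivalent to $q(b-a)<a$, so $G_D<\infty$. Also $G_D\to\infty$ as $\gamma\downarrow0$. For the price $\psi_D$, the stock $A=I^{-p}$ satisfies $\|A\|_\alpha=G_D^p$.

If $b\ge a$, then $X=I$ and

$$\Pi(A)=\int A(t-)\,(-dP(t))=\frac baG_D^q+O(1)\qquad(\gamma\downarrow0).$$

If $b<a$, then $A$ moves only at times $0$ and $1$, and $\Pi(A)\le1+G_D^q$. Since $F(x)/x\to\alpha$, both cases give

$$\limsup_{\gamma\downarrow0}F(G_D)/\bar\Gamma_D\le\alpha\max\{1,b/a\}.$$

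The reverse bound on the infimum is Theorem 2.1 (ii).

Let $\alpha\le0$, and consider the stock equal to $1$ before $t_0$ and to $1/\gamma$ afterwards. As $t_0\downarrow0$, it shows that $\liminf\bar\Gamma_D\ge1/(2\gamma)$. At the same time, $G_D\to G_0/\gamma$ with $G_0=\|e^{(b-a)^+t}\|_q<\infty$. So the infimum is at most $2\gamma F(G_0/\gamma)$. This tends to $0$ with $\gamma$, because $p\le1$. □

### 3.2.3 A Falling Price with an Unknown End

**Proof of Theorem 3.1 (iii)** Let $T=1$, $r=0$, $\vartheta(t,s)=e^{-ks}$, and $u(t,y)=g(y)$. A unit of satisfaction bought at time $t$ costs $e^{kt}\psi(t)$.

Fix $1=\xi_0>\dots>\xi_M>0$ and a random $J\in\{0,\dots,M\}$, and write $Q_j=\mathbb P[J\ge j]$. For small $\tau>0$ put

$$D(t)=\xi_je^{-kj\tau}\qquad\text{with }j=J\wedge\lfloor t/\tau\rfloor.$$

On $\{J\ge j\}$, satisfaction costs $\xi_j$ at time $j\tau$, and at least this much before $(j+1)\tau$. From time $(J+1)\tau$ on, it costs at least $\xi_Me^{k\tau}$.

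Take a price-history plan of price at most $w$. On $\{J\ge j\}$, its satisfaction just before $(j+1)\tau$ is a constant $x_j$. With $x_{-1}=0$, we have

$$\sum_j\xi_jQ_j(x_j-x_{j-1})\le w,\qquad V\le\mathbb Eg(x_J)+g\big(we^{-k\tau}/\xi_M\big).\tag{9}$$

The second bound uses subadditivity of $g$ and Jensen's inequality. A clairvoyant can buy any amount $y_J$ at time $J\tau$, paying $\mathbb E[\xi_Jy_J]$ and obtaining at least $(1-M\tau)\,\mathbb Eg(y_J)$.

As $\tau\to0$ and $k\tau\to\infty$, the error terms vanish. By Lemma 3.2, it remains to compare the two limiting problems.

*The constant $1-1/e$.* Write $\rho=1-1/e$. Take $g(y)=y\wedge1$, $M=m-1$, and $Q_j=e^{-j/m}$, and define $\xi_j$ by $Q_j=1/e+\rho\,\xi_jQ_j$. By (9),

$$\mathbb Eg(x_J)=\sum_jQ_j\big(g(x_j)-g(x_{j-1})\big)\le1/e+\rho w.$$

The clairvoyant obtains utility $1$ with $w=\mathbb E\xi_J$. For this budget,

$$\rho w=1-e^{-1}\,\mathbb E[1/Q_J]=1-e^{-1}\big((m-1)(1-e^{-1/m})+1\big)\to1-2/e\qquad(m\to\infty).$$

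The upper bound for price-history plans thus tends to $1-1/e$.

*The constant $\alpha$.* Take $g(y)=y^\alpha$, $\xi_j=e^{-j/m}$, and $Q_j=\xi_j^q$, where $q=\alpha/(1-\alpha)$. Summation by parts turns the budget in (9) into $\mathbb E[z_Jx_J]\le w$, where $z_M=\xi_M$ and

$$z_j=\chi_m\xi_j\quad(j<M),\qquad\chi_m=\frac{1-e^{-(1+q)/m}}{1-e^{-q/m}}.$$

By Hölder's inequality, $(\mathbb Ex_J^\alpha)^{1/\alpha}\le w\,(\mathbb Ez_J^{-q})^{1/q}$. The clairvoyant attains $(\mathbb Ey_J^\alpha)^{1/\alpha}=w\,(\mathbb E\xi_J^{-q})^{1/q}$ with $y_J$ proportional to $\xi_J^{-1-q}$. The ratio of these two quantities is

$$\left(\frac{M(1-e^{-q/m})\chi_m^{-q}+1}{M(1-e^{-q/m})+1}\right)^{1/q}.$$

It tends to $1/\chi_m$ as $M\to\infty$, and $1/\chi_m\to\alpha$ as $m\to\infty$. □

**Remark 3.3** *In the last example, the weights make satisfaction rapidly more expensive. Exponential memory with $r\ge-\beta$ excludes this. The example therefore does not settle the case $R<1$ left open in the Introduction.*
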